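# The Critical Dimension for Root-n Estimation of the Discrepancy of a Parametric Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fixed dimension $d$, the $L^2$-distance between a regression function and a parametric family can be estimated at the root-$n$ rate once the number of bounded derivatives is a large enough multiple of $d$. We determine how far this remains true when $d$ grows with $n$. We take a bounded response, covariate components that are independent with a known common density on $[0,1]$, and a model that is linear in $n^{o(1)}$ parameters. The partial derivatives of order $j\le\lceil\sigma d\rceil$ are bounded by $L^j$ on $\mathbb R^d$, where $0<\sigma\le\infty$. For $d\sim\gamma\ln n$ we find the exact minimax exponents for estimating the distance and the inadequacy index, and for validating the model. They are determined by an extremal problem for functions of one variable. There is a constant $\gamma^*$ such that a finite $\sigma$ gives the root-$n$ rate when $\gamma<\gamma^*$, whereas even $\sigma=\infty$ fails when $\gamma>\gamma^*$. For the uniform design and $L=1$ we have $1.1<\gamma^*<1.4$. The lower bounds hold for independent data. The upper bounds allow strong mixing coefficients of order $l^{-4}$, with bounded joint design densities.

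KEY WORDS: Curse of dimensionality; Explanatory power; Kolmogorov width; Minimax lower bound; Model validation; Strong mixing.

Short title: Critical Dimension for the Discrepancy of a Model

## 1 Introduction

When there are many predictors, the regression function is hard to estimate and a parametric approximation is commonly used in its place. The error of that approximation is a single number, and one may hope to estimate it well even when the function is out of reach. Building on Doksum and Samarov (1995), El Ghouch, Genton and Bouezmarni (2010), hereafter EGB, showed that this is possible in every fixed dimension $d$. They smooth the parametric residuals with local polynomials of degree $p>d/2-1$ and obtain root-$n$ estimators of the distance to the model and of an inadequacy index. Smoothness proportional to the dimension thus removes the dimension from the rate. This leaves open how many covariates a sample of size $n$ can support.

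For fixed $d$ and a known design, the limits of the problem are classical. With $s$ derivatives, quadratic functionals have minimax exponent $\min\{1/2,\,4s/(4s+d)\}$; see Bickel and Ritov (1988), Robins et al. (2009) and, for testing, Ingster and Suslina (2003). Aronow and Lopatto (2026) and Dobriban et al. (2026) study the residual variance under an unknown rough design, again for fixed $d$. Growing dimension has been treated for Sobolev ellipsoids by Ingster and Suslina (2005) and Ingster and Stepanova (2011). Related approximation problems appear in Lifshits and Tulyakova (2006) and Kühn et al. (2016). In these settings an eigenbasis is given, and the task is to count eigenvalues.

The assumption of EGB is a uniform bound on derivatives. It supplies no eigenbasis, and the usual comparisons with ellipsoids lose factors $C^d$. These are powers of $n$ when $d$ is of order $\ln n$. For uniformly bounded derivatives, Novak and Woźniakowski (2009) proved that uniform approximation on the cube needs at least $2^{\lfloor d/2\rfloor}$ linear measurements, even under infinite smoothness. Krieg (2019) treats a fixed number of derivatives. These results establish a curse of dimensionality. To our knowledge, the exact $L^2$ exponent and the resulting statistical thresholds have not been determined.

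Here we determine them for $d\sim\gamma\ln n$ and $s\sim\sigma d$, including $s=\infty$, with a known product design and derivative bounds on $\mathbb R^d$. We obtain the critical dimension $\gamma^*\ln n$ beyond which no estimator is uniformly root-$n$ consistent. We also show that the $n^{-1/4}$-consistent regression estimator required by the argument of EGB ceases to exist beyond half that dimension.

The upper bound uses the domination theorem of Pietsch (1967) and its compatibility with tensor products, an idea that goes back to Holub (1970). The lower bound combines Ingster's random signs, the Kahane–Salem–Zygmund argument (Kahane, 1985) and the method of types (Csiszár and Körner, 1981). Our contribution is to show that both lead to the same univariate quantity, with no exponential loss.

Section 2 describes the problem and the estimator, and Section 3 gives the minimax exponent. Section 4 treats the inadequacy index, model validation and the critical dimension. Section 5 evaluates the constants for the uniform design. The remaining proofs are in the Appendix.

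## 2 Estimation Procedure

### 2.1 Problem setting

We observe $(X_i,Y_i)$, $i=1,\dots,n$, from a strictly stationary sequence in $\mathbb R^d\times\mathbb R$ with strong mixing coefficients $\alpha(l)$. Put $m(x)=\mathbb E(Y\mid X=x)$ and $\epsilon=Y-m(X)$. The law of $X$ is $\mu^{\otimes d}$, where $\mu$ is a fixed, known, absolutely continuous law on $[0,1]$. Unless indicated otherwise, norms, distances and projections $\Pi$ refer to $L^2(\mu^{\otimes d})$.

Fix $L>0$ and $\sigma\in(0,\infty]$, and let $s=\lceil\sigma d\rceil$. The smoothness class is
$$\mathcal H_d=\{m\in C^s(\mathbb R^d):\ \|D^\nu m\|_\infty\le L^{|\nu|}\text{ for all }\nu\in\mathbb N^d\text{ with }|\nu|\le s\}.$$

### 2.2 The parameters of interest

The model $\mathcal M$ is a finite-dimensional linear subspace of $L^2(\mu^{\otimes d})$, for example the affine functions. With $\Delta=m-\Pi_{\mathcal M}m$, the discrepancy and the inadequacy index of EGB, with unit weight function, are
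$$T=\|\Delta\|^2,\qquad \zeta^2=T/S^2,\qquad\text{where } S^2=\mathbb EY^2-\|\Pi_{\mathcal M}m\|^2 .$$
When $\mathcal M$ consists of the constants, $\zeta^2$ is the explanatory power $\eta^2$ of the covariates.

### 2.3 A univariate extremal problem

Let $B_\Lambda$ be the space of bounded real functions on $\mathbb R$ that extend to entire functions of exponential type at most $\Lambda$. A finite family $f=(f_1,\dots,f_N)$ in $B_\Lambda$ is called *$\Lambda$-admissible* if $\sum_jf_j(x)^2\le1$ for all real $x$. Let $\lambda_j(f)$ be the eigenvalues of its Gram matrix in $L^2(\mu)$. For $t\ge0$ define
$$G(t,\Lambda)=\sup_f\ (1+t)\ln\sum_j\lambda_j(f)^{1/(1+t)},\tag{1}$$
where $f$ runs over the $\Lambda$-admissible families. This function involves neither $n$ nor $d$. We show in the Appendix that it is finite, convex in $t$, and nondecreasing and right-continuous in $\Lambda$. Moreover, for some $h>0$,
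$$G(0,\Lambda)=0,\qquad G(t,L)\ge ht .\tag{2}$$

Put $c(\Lambda)=2\sigma\ln(\Lambda/L)$. When $\sigma=\infty$, only $\Lambda=L$ is allowed below, and $c(L)=0$. Our two exponents are
$$E(R)=\inf_{\Lambda\ge L}\ \sup_{t\ge0}\ \{c(\Lambda)+tR-G(t,\Lambda)\},\tag{3}$$
$$\rho=\inf_{\Lambda\ge L}\ \sup_{t\ge0}\ \frac{2t+\gamma\,[c(\Lambda)-G(t,\Lambda)]}{1+2t}.\tag{4}$$
By (2), $0\le\rho<1$ for every $\gamma>0$.

### 2.4 Our estimator of $T$

Let $I_1$ and $I_2$ contain the first and the last $\lfloor(n-n/\ln n)/2\rfloor$ indices. For a subspace $W$ with orthonormal basis $\psi=(\psi_1,\dots,\psi_k)^T$, put
$$\hat\beta_a=|I_a|^{-1}\sum_{i\in I_a}Y_i\psi(X_i),\qquad \hat N(W)=\hat\beta_1^T\hat\beta_2 .$$
We take a space $V_d$ of polynomials from Lemma 1 below, let $W$ be the orthogonal complement of $\mathcal M$ in $V_d+\mathcal M$, and set $T_n=\hat N(W)$. As in EGB, the degree is of order $d$. The fit is global, however, and uses a selected subspace of the polynomials of that degree.

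## 3 Main Results

We work under the following conditions, in which $C_0\ge2$ is fixed.

ASSUMPTIONS (B)

(B1) $d/\ln n\to\gamma\in(0,\infty)$ and $\dim\mathcal M\le n^{o(1)}$.

(B2) $X\sim\mu^{\otimes d}$, $m\in\mathcal H_d$, $|Y|\le C_0$ and $\mathbb E\epsilon^2\ge1/C_0$.

(B3) For every $l\ge1$, $\alpha(l)\le C_0l^{-4}$, and $(X_1,X_{l+1})$ has a density bounded by $C_0$ with respect to $\mu^{\otimes2d}$.

Let $\mathcal P_n$ be the set of laws satisfying (B2) and (B3). The symbols $O_p$ and $o_p$ are understood uniformly over $\mathcal P_n$. Condition (B3) plays the role of the dependence conditions of EGB. Our lower bounds use only independent observations with $Y=\pm1$, so they carry over to every larger model. In particular, they hold if the design is unknown or the derivatives are bounded only on the cube.

The first lemma describes how well the class can be approximated.

LEMMA 1. *Let $R>0$ and $b<E(R)$. For all large $d$ there is a space $V_d$ of polynomials of total degree $O(d)$ such that*
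$$\dim V_d=O(d\,e^{dR}),\qquad \sup_{m\in\mathcal H_d}\operatorname{dist}^2(m,V_d)\le e^{-db}.$$

The second shows that the class contains most vertices of a cube of matching size.

LEMMA 2. *Let $R>0$ and $b>E(R)$. There are orthonormal functions $u_1,\dots,u_k$, with $k\ge e^{d(R-o(1))}$, such that a proportion $1-o(1)$ of the vectors $\omega\in\{-1,1\}^k$ satisfy*
$$m_\omega:=\delta k^{-1/2}\sum_{j=1}^k\omega_ju_j\in\tfrac12\mathcal H_d\quad\text{whenever }\delta^2\le e^{-db}.$$

REMARK 1. The two lemmas determine the exponential order of the Kolmogorov widths of $\mathcal H_d$. For every $R>0$,
$$\inf_{\dim V\le e^{dR}}\ \sup_{m\in\mathcal H_d}\operatorname{dist}^2(m,V)=e^{-d(E(R)+o(1))}.$$

They also lead to our main theorem.

THEOREM 1. *Suppose that Assumptions (B) hold.*

*(i) For every $0<r<\rho$, the space $V_d$ can be chosen so that*
$$T_n-T=O_p\big(n^{-r}+(T/n)^{1/2}\big).$$
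*If $1/2<r<\rho$, then*
$$T_n=T+\frac2n\sum_{i=1}^n\{Y_i\Delta(X_i)-T\}+o_p(n^{-1/2}).$$

*(ii) For every $r>\min(\rho,1/2)$,*
$$\liminf_{n\to\infty}\ \inf_{\tilde T}\ \sup_{P\in\mathcal P_n}P\big(|\tilde T-T|\ge n^{-r}\big)\ge\tfrac12,$$
*where the infimum is over all estimators.*

The minimax exponent is therefore $\min(\rho,1/2)$. The root-$n$ rate is attained if $\rho>1/2$ and is missed by a power of $n$ if $\rho<1/2$. When $\rho\le1/2$, the theorem determines the rate only up to a factor $n^{o(1)}$.

REMARK 2. For independent homoscedastic data, root-$n$ estimation of $\eta^2$ does not require knowledge of the design. Suppose that $\rho>1/2$ and that $X$ has an unknown density bounded by $C_0$ relative to $\mu^{\otimes d}$. The space used in Theorem 1(i) with $r>1/2$ has dimension $o(n)$ and squared approximation error $o(n^{-1/2})$. Regress $Y$ on it, and divide the residual sum of squares by its degrees of freedom. Given the design, this estimator of $\mathbb E\epsilon^2$ has bias $o_p(n^{-1/2})$ and variance $O_p(n^{-1})$. We do not determine the exponent when the design is unknown and the errors are heteroscedastic.

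## 4 Closeness of Parametric Approximation with Many Covariates

### 4.1 The inadequacy index and the validation of a model

Put $S_n^2=n^{-1}\sum_iY_i^2-\hat N(\mathcal M)$ and $\hat\zeta^2=T_n/S_n^2$. EGB validate a model by rejecting the hypothesis that $\zeta^2$ is at least a given tolerance. The exponent $\rho$ determines how small that tolerance can be.

THEOREM 2. *Suppose that Assumptions (B) hold.*

*(i) For $0<r<\rho$ and $V_d$ as in Theorem 1, $\hat\zeta^2-\zeta^2=O_p(n^{-r}+\zeta n^{-1/2})$. The lower bound in Theorem 1(ii) also holds for $\zeta^2$.*

*(ii) Let $\pi_n=n^{-r}$ with $r>0$, and consider $H_0:\zeta^2\ge\pi_n$. If $r<\rho$, there is a test whose size tends to zero and whose power tends to one uniformly over $\zeta^2\le\pi_n/4$. If $r>\rho$, there are laws in $\mathcal P_n$ with $\zeta^2=0$ at which the power of any test exceeds its size by at most $o(1)$.*

### 4.2 The critical dimension

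Define
$$\gamma^*=\sup_{t>0}\frac{t-1/2}{G(t,L)} .\tag{5}$$
This constant depends only on $\mu$ and $L$, and (2) gives $0<\gamma^*\le1/h$.

THEOREM 3. *Suppose that Assumptions (B) hold.*

*(i) If $\gamma<\gamma^*$, then $\rho>1/2$ for all sufficiently large $\sigma$, so $T$ and $\zeta^2$ can be estimated at the root-$n$ rate.*

*(ii) If $\gamma>\gamma^*$, then $\rho<1/2$ for every $\sigma\in(0,\infty]$, so neither has a uniformly root-$n$ consistent estimator.*

*(iii) If $\gamma>\gamma^*/2$, then for every $\sigma\in(0,\infty]$ no estimator satisfies $\|\hat m-m\|=O_p(n^{-1/4})$ uniformly over $\mathcal P_n$.*

Taking the smoothness proportional to the dimension thus works, with a suitable constant, for every $\gamma<\gamma^*$, and no amount of smoothness works for $\gamma>\gamma^*$. The proof of Lemma 2 of EGB discards the squared error of the smoother by showing that it is $o_p(n^{-1/2})$. By part (iii), no choice of smoother can carry that step beyond half the critical dimension.

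## 5 Explicit Values for the Uniform Design

In this section $\mu$ is uniform on $[0,1]$. We use inequalities (6)–(8) of the Appendix.

**For $L=1$, we have $1.1<\gamma^*<1.4$.** Let $\ell_j$ be the orthonormal Legendre polynomials. Rodrigues' formula and $j$ integrations by parts give, for a $1$-admissible $f$,
$$\Big|\int f\ell_j\,d\mu\Big|=\frac{\sqrt{2j+1}}{j!}\Big|\int_0^1f^{(j)}(x)(x-x^2)^j\,dx\Big|\le\frac{j!}{(2j)!\sqrt{2j+1}} .$$
By (8),
$$G(2,1)\le3\ln\big(1+12^{-1/3}+720^{-1/3}+100800^{-1/3}+\cdots\big)<3\ln1.574<1.361 .$$
Hence $\gamma^*>1.5/1.361>1.1$.

For the other direction take
$$f(x)=\big(\sqrt{0.15},\ \sqrt{0.85}\cos(x-\tfrac12),\ \sqrt{0.85}\sin(x-\tfrac12)\big).$$
The last component is orthogonal to the others and has squared norm $0.425(1-\sin1)$. The remaining block of the Gram matrix has determinant $0.1275\{(1+\sin1)/2-2(1-\cos1)\}$, and the whole matrix has trace one. The eigenvalues therefore exceed $0.93$, $0.067$ and $0.00018$. With $w=(0.69,0.28,0.03)$, formula (6) gives
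$$G(t,1)\ge0.717\,t-0.35\ge0.717\,(t-\tfrac12).$$
Hence $\gamma^*\le1/0.717<1.4$.

**The classical exponent as a limit.** Let $\sigma<\infty$ and $L\ge1$. If $\gamma\to0$ and $\gamma\ln L\to y_0\in[0,2]$ in (4), then
$$\rho\to\frac{4\sigma}{1+4\sigma}\Big(1-\frac{y_0}2\Big).$$
For fixed $L$ this is the classical value $4s/(4s+d)$. For $y_0<1$, the limit exceeds $1/2$ exactly when $\sigma>1/\{4(1-y_0)\}$.

To prove this, note that for $\Lambda\ge1$,
$$t\ln\Lambda-t\ln(2\pi)\le G(t,\Lambda)\le t\ln\Lambda+C_t .$$
The left inequality follows from the trigonometric basis up to frequency $\Lambda$, scaled so that its squares sum to one. For the right one, apply Hölder's inequality to the first $\lceil2e\Lambda\rceil$ terms of (8), and bound the remaining terms by (7).

Now put $y=\gamma\ln\Lambda$. Use the left inequality for all $t$, and the right one for an arbitrarily large fixed $t$, together with $G(0,\Lambda)=0$. This shows that $\rho$ tends to $\inf_{y\ge y_0}\max\{2\sigma(y-y_0),\,1-y/2\}$, which is the stated value.

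## 6 Appendix

The constant $C$ may change from line to line and never depends on $n$ or $d$. We use three published results.

* **Minimax theorem** (Fan, 1953). Let $F(x,y)$ be real, concave and continuous in $x$ on a compact convex set, and convex in $y$ on a convex set. Then $\max_x\inf_yF=\inf_y\max_xF$.
* **Domination theorem** (Pietsch, 1967). Let $U$ be a linear map from a subspace of $C(\Omega)$, with $\Omega$ compact, into a Hilbert space. Suppose that $\sum_i\|Uf_i\|^2\le a\sup_x\sum_if_i(x)^2$ for all finite families. Then $\|Uf\|^2\le a\int f^2d\tau$ for some probability measure $\tau$ on $\Omega$ and all $f$ in the subspace.
* **Covariance inequality** (Dehling and Philipp, 1982). Let $\xi,\xi'$ be bounded random elements of a separable Hilbert space whose $\sigma$-fields have strong mixing coefficient $\alpha$. Then $|\mathbb E\langle\xi,\xi'\rangle-\langle\mathbb E\xi,\mathbb E\xi'\rangle|\le C\alpha\|\xi\|_\infty\|\xi'\|_\infty$, with an absolute constant $C$.

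### Properties of $G$

To an admissible family attach the operator $K=\sum_jf_j\otimes f_j$ on $L^2(\mu)$. Its nonzero eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are those of the Gram matrix, and $\operatorname{tr}K\le1$. These operators form a convex set $\mathcal K_\Lambda$, since the families $\sqrt u\,f$ and $\sqrt{1-u}\,\tilde f$ can be concatenated.

Write $q=1/(1+t)$ and $g(t,K)=(1+t)\ln\operatorname{tr}K^q$. This function is concave and nondecreasing in $K$, and $g(t,uK)=\ln u+g(t,K)$. By Gibbs' inequality,
$$g(t,K)=\max_w\{tH(w)-D(w)\},\qquad H(w)=-\sum w_j\ln w_j,\quad D(w)=\sum w_j\ln\frac{w_j}{\lambda_j},\tag{6}$$
where $w$ runs over probability vectors. Hence $g$ and $G$ are convex in $t$. The family $(\cos Lx,\sin Lx)$ has rank two and trace one, so the choice $w=\lambda$ gives the inequality in (2). The constant family $f=1$ gives the equality.

Bernstein's inequality, applied to $z^Tf$ for unit vectors $z$, shows that $|f^{(j)}(x)|\le\Lambda^j$ in Euclidean norm. On $[0,1]$, the family $f$ is therefore within $\Lambda^j/j!$ of a vector polynomial of degree less than $j$. If $\ell_0,\ell_1,\dots$ are the orthonormal polynomials of $\mu$, it follows that
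$$\langle K\ell_j,\ell_j\rangle=\Big|\int f\ell_j\,d\mu\Big|^2\le(\Lambda^j/j!)^2,\qquad \lambda_{j+1}\le(\Lambda^j/j!)^2 .\tag{7}$$
Jensen's inequality gives
$$\operatorname{tr}K^q\le\sum_{j\ge0}\langle K\ell_j,\ell_j\rangle^q,\tag{8}$$
so $G$ is finite.

Monotonicity in $\Lambda$ is clear. If $f$ is $\Lambda'$-admissible and $\Lambda'>\Lambda$, then $f(\Lambda x/\Lambda')$ is $\Lambda$-admissible and is within $\Lambda'-\Lambda$ of $f$ on $[0,1]$. Each $\lambda_j^{1/2}$ thus changes by at most $\Lambda'-\Lambda$. Together with the tail bound in (7), this proves right-continuity.

### Proof of Lemma 1

We first construct a univariate operator.

LEMMA 3. *Let $t\ge0$ and $\Lambda,\varepsilon>0$. There exist a probability measure $\tau$ on $\mathbb R$, a bounded operator $Q:L^2(\tau)\to L^2(\mu)$, an orthonormal polynomial basis $(e_j)$ of $L^2(\mu)$, and positive weights with $\sum p_j\le1$, such that $Qf=f$ for $f\in B_\Lambda$ and*
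$$\sum_jp_j^{-t}\langle Qf,e_j\rangle^2\le e^{G(t,\Lambda)+\varepsilon}\int f^2d\tau\quad\text{for all }f\in L^2(\tau).\tag{9}$$
*Moreover, $\deg e_j\le C\{1+\ln(1/p_j)\}$. For $t=0$ one can take $\tau=\mu$ and $Q=I$.*

*Proof.* For $t=0$, take $e_j=\ell_j$ and $p_j=2^{-j-1}$. Now let $t>0$ and write $G=G(t,\Lambda)$.

Let $\Pi_N$ project on the polynomials of degree less than $N$. On this space, consider the convex set $\mathcal A$ of positive definite operators $A$ with $\operatorname{tr}A^{-1/t}\le1$. Let $K'$ belong to the closure of $\{\Pi_NK\Pi_N:K\in\mathcal K_\Lambda\}$, which is compact and convex. For $u>0$, the operator
$$A=\{\operatorname{tr}(K'+uI)^q\}^t\,(K'+uI)^{q-1}$$
belongs to $\mathcal A$. Letting $u\downarrow0$ gives
$$\inf_{A\in\mathcal A}\operatorname{tr}(AK')\le(\operatorname{tr}K'^q)^{1+t}\le e^G,$$
because compression does not increase eigenvalues. By the minimax theorem, a single $A\in\mathcal A$ satisfies $\operatorname{tr}(AK')\le e^{G+\varepsilon/2}$ for all such $K'$.

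Let $e_0,\dots,e_{N-1}$ be its eigenvectors and write its eigenvalues as $\tilde p_j^{-t}$, so that $\sum_{j<N}\tilde p_j\le1$. For $j\ge N$ put $e_j=\ell_j$ and $\tilde p_j=2^{-j}$. Set $p_j=\tilde p_j/(1+2^{1-N})$. The degree bound then holds. By (7), if $N$ is large enough, every $K\in\mathcal K_\Lambda$ satisfies
$$\sum_jp_j^{-t}\langle Ke_j,e_j\rangle\le(1+2^{1-N})^t\Big\{e^{G+\varepsilon/2}+\sum_{j\ge N}2^{jt}(\Lambda^j/j!)^2\Big\}\le e^{G+\varepsilon}.$$

By homogeneity, the map $Uf=(p_j^{-t/2}\langle f,e_j\rangle)_j$ satisfies the hypothesis of the domination theorem with $a=e^{G+\varepsilon}$. Apply that theorem to the members of $B_\Lambda$ that vanish at infinity, with $\Omega=\mathbb R\cup\{\infty\}$, and move any mass at infinity to the origin. We obtain a probability measure $\tau$ on $\mathbb R$ with $\|Uf\|^2\le a\int f^2d\tau$ for these functions.

For a general $f\in B_\Lambda$, apply this inequality to $f((1-u)x)\sin(u\Lambda x)/(u\Lambda x)$ and let $u\downarrow0$. Dominated convergence and Fatou's lemma extend it to $f$.

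Since $\int f^2d\mu\le\|Uf\|^2$, the identity on $B_\Lambda$ extends to a bounded map from its closure in $L^2(\tau)$ into $L^2(\mu)$. Let $Q$ be the orthogonal projection on that closure, followed by this map. □

**Step 1: tensor products.** Put $\phi(t,\Lambda)=tR-G(t,\Lambda)$. Apply Lemma 3 in each coordinate $i$ with a pair $(t^{(i)},\Lambda^{(i)})$, and let $\mathbf Q$ be the tensor product of the resulting operators. Assume that the $t^{(i)}$ differ by at most $\varepsilon$ and that $\phi(t^{(i)},\Lambda^{(i)})\ge a$ for all $i$.

Let $e_{\mathbf j}$ and $p_{\mathbf j}$ denote the products of the basis functions and of the weights, and let $t=\min_it^{(i)}$. Operator norms multiply under Hilbert tensor products. Hence (9) gives, for every bounded Borel function $F$ on $\mathbb R^d$,
$$\sum_{\mathbf j}p_{\mathbf j}^{-t}\langle\mathbf QF,e_{\mathbf j}\rangle^2\le\|F\|_\infty^2\exp\sum_{i=1}^d\{G(t^{(i)},\Lambda^{(i)})+\varepsilon\}.$$
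Let $V$ be spanned by the $e_{\mathbf j}$ with $p_{\mathbf j}\ge e^{-dR}$. Then $\dim V\le e^{dR}$ and
$$\operatorname{dist}^2(\mathbf QF,V)\le\|F\|_\infty^2\,e^{-d\{a-\varepsilon(1+R)\}}.\tag{10}$$
If the pairs come from a fixed finite list, the members of $V$ have total degree $O(d)$.

Fix $b'\in(b,E(R))$. If $\sigma=\infty$, every coordinate section of $m\in\mathcal H_d$ lies in $B_L$. Choose $t$ with $\phi(t,L)\ge b'$. The corresponding operator satisfies $Q^{\otimes d}m=m$, and (10) proves the lemma for small $\varepsilon$. From now on $\sigma<\infty$.

**Step 2: a chain of operators.** Let $\Lambda_j=Le^{j\varepsilon}$ and choose $J\ge1$ with $2\sigma J\varepsilon\ge b'$. By (3) there are $t_0,\dots,t_J$, with $t_J=0$, such that $\phi(t_j,\Lambda_j)\ge b'-2\sigma j\varepsilon$. Form the finite list
$$(t_0,\Lambda_0),\dots,(t_1,\Lambda_0),\ (t_1,\Lambda_1),\dots,(t_2,\Lambda_1),\ (t_2,\Lambda_2),\ \dots,\ (t_J,\Lambda_J),$$
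in which $t$ moves from $t_j$ to $t_{j+1}$ in steps of at most $\varepsilon$ while $\Lambda=\Lambda_j$.

The function $\phi$ is concave in $t$ and nonincreasing in $\Lambda$. Consequently, for $j<J$, every entry with $\Lambda=\Lambda_j$ and its successor both satisfy
$$\phi\ge b'-2\sigma(j+1)\varepsilon .\tag{11}$$

Let $Q_0,Q_1,\dots$ be the operators of Lemma 3 for this list. They are all bounded on $L^2$ of the sum of their measures, and the last is the restriction to $L^2(\mu)$. Telescoping gives
$$m=Q_0^{\otimes d}m+\sum_l\sum_{i=1}^d\Big\{Q_l^{\otimes(i-1)}\otimes(Q_{l+1}-Q_l)\otimes Q_{l+1}^{\otimes(d-i)}\Big\}m .\tag{12}$$

**Step 3: the derivatives.** Consider a term of the double sum for which entry $l$ has $\Lambda=\Lambda_j$. Let $v$ have a smooth even Fourier transform, supported in $[-\Lambda_j,\Lambda_j]$ and equal to one on $[-\Lambda_{j-1},\Lambda_{j-1}]$. Write $*_i$ for convolution in coordinate $i$.

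The operator $Q_{l+1}-Q_l$ vanishes on $B_{\Lambda_j}$. In this term we may therefore replace $m$ by $F=m-v*_im$. We have $F=\kappa_s*_i\partial_i^sm$, where $\hat\kappa_s(z)=(1-\hat v(z))/(\mathrm iz)^s$. By Cauchy–Schwarz and Plancherel,
$$\|\kappa_s\|_{L^1(\mathbb R)}\le C\big(\|\hat\kappa_s\|_{L^2(\mathbb R)}+\|\hat\kappa_s'\|_{L^2(\mathbb R)}\big)\le Cs\Lambda_{j-1}^{-s}.$$
Hence $\|F\|_\infty^2\le Cd^2e^{-2\sigma d(j-1)\varepsilon}$.

The term is now a difference of two expressions $\mathbf QF$ of the form treated in Step 1. By (10) and (11), each lies within squared distance
$$Cd^2e^{-d\{b'-\varepsilon(4\sigma+1+R)\}}$$
of a space of dimension at most $e^{dR}$ that does not depend on $m$. The same bound holds for the first term of (12), since $\|m\|_\infty\le1$. Let $V_d$ be the sum of these $O(d)$ spaces. The triangle inequality completes the proof when $\varepsilon$ is small enough. □

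### Proof of Lemma 2

Choose $\Lambda\ge L$ with $c(\Lambda)+\sup_t\phi(t,\Lambda)<b$. We first find one family that serves for all $t$.

Cosines of distinct positive frequencies are linearly independent in $L^2(\mu)$, so some $K_0\in\mathcal K_\Lambda$ has rank $N_0>e^R$. By (6),
$$g(t,K_0)\ge t\ln N_0-C .\tag{13}$$
On the convex set $\mathcal K'=(1-\varepsilon)\mathcal K_\Lambda+\varepsilon K_0$ we have $g(t,K)\ge\ln\varepsilon+g(t,K_0)$. Thus $tR-g(t,K)$ is negative beyond some $t^*$ that does not depend on $K$, while it is nonnegative at $t=0$. The minimax theorem on $[0,t^*]\times\mathcal K'$ gives
$$\inf_{K\in\mathcal K'}\ \sup_{t\ge0}\{tR-g(t,K)\}\le\sup_{t\ge0}\phi(t,\Lambda)-\ln(1-\varepsilon).$$
For small $\varepsilon$ we obtain $K\in\mathcal K_\Lambda$ with $\sup_t\{tR-g(t,K)\}<b-c(\Lambda)$. Insert (6) and apply the minimax theorem again, with $w$ as the compact variable. This yields a probability vector with
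$$H(w)\ge R,\qquad c(\Lambda)+D(w)<b .\tag{14}$$

Rotations preserve admissibility. We may therefore represent $K$ by an admissible family $f=(f_1,\dots,f_N)$ whose components are orthogonal, with squared norms $\lambda_j>0$.

Choose integers $d_j$ with sum $d$ and $d_j/d\to w_j$. Let $\mathcal T$ consist of the words $\mathbf j\in\{1,\dots,N\}^d$ in which each letter $j$ occurs $d_j$ times. The functions $f_{\mathbf j}(x)=\prod_if_{j_i}(x_i)$, $\mathbf j\in\mathcal T$, are orthogonal and have equal norms. Their normalized versions are the functions $u_1,\dots,u_k$ of the lemma. By Stirling's formula,
$$k=e^{d(H(w)+o(1))},\qquad k\|f_{\mathbf j}\|^2=e^{-d(D(w)+o(1))}.\tag{15}$$

For independent uniform signs, consider the multilinear form
$$M_\omega(z_1,\dots,z_d)=\sum_{\mathbf j\in\mathcal T}\omega_{\mathbf j}\prod_{i=1}^dz_{i,j_i},\qquad z_i\in\mathbb R^N,\ |z_i|\le1 .$$
At each fixed argument, the squares of the coefficients of the signs sum to at most one. The unit ball has a $1/(2d)$-net of at most $(1+4d)^N$ points. By multilinearity, $\sup|M_\omega|$ is at most twice the maximum over the product of these nets. Hoeffding's inequality gives
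$$P(\sup|M_\omega|>d)\le2(1+4d)^{Nd}e^{-d^2/8}\to0 .$$

Put $F_\omega=\sum\omega_{\mathbf j}f_{\mathbf j}$. On the complementary event, for every $\nu$ and every $x\in\mathbb R^d$,
$$|D^\nu F_\omega(x)|=\big|M_\omega\big(f^{(\nu_1)}(x_1),\dots,f^{(\nu_d)}(x_d)\big)\big|\le d\,\Lambda^{|\nu|}.$$
Hence $(2d)^{-1}(L/\Lambda)^sF_\omega\in\frac12\mathcal H_d$, where the factor $(L/\Lambda)^s$ is one if $\sigma=\infty$. By (14) and (15), its squared norm exceeds $e^{-db}$ for large $d$. Smaller multiples also belong to $\frac12\mathcal H_d$. □

### Proof of Remark 1

For any subspace $V$, the functions of Lemma 2 satisfy
$$\mathbb E_\omega\|\Pi_Vm_\omega\|^2\le\delta^2\dim V/k .\tag{16}$$
Apply Lemma 1 slightly below $R$, and Lemma 2 with (16) and Markov's inequality slightly above $R$. It remains to check that $E$ is continuous.

The functions $R\mapsto\sup_t\{tR-G(t,\Lambda)\}$ are nonnegative, nondecreasing and convex. They are dominated by the one with $\Lambda=L$, which is finite by (13). They therefore share a Lipschitz constant on each bounded interval, and so does $E$. □

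### Proof of Theorem 1

For $0<r'<1$ put $R(r')=2(1-r')/\gamma$, and let $\Psi(t,\Lambda)$ be the fraction in (4). Then
$$\gamma E(R(r'))-r'=\inf_\Lambda\sup_t\ (1+2t)\{\Psi(t,\Lambda)-r'\}.\tag{17}$$
This quantity is positive if $r'<\rho$ and negative if $r'>\rho$.

**Part (i).** Take $r<r'<\rho$. By (17) and Lemma 1, we can arrange that for large $n$,
$$k:=\dim W\le n^{2-2r},\qquad 0\le T-\|\Pi_Wm\|^2=\|\Delta-\Pi_Wm\|^2\le n^{-r}.$$

Let $\|u\|=1$, and split $Y_iu(X_i)$ according to whether $|u(X_i)|\le M$. At lag $l$, the bounded parts have covariance at most $CM^2\alpha(l)$ in absolute value. By the joint density bound, the other terms contribute at most $C\,\mathbb E[|u(X)|1\{|u(X)|>M\}]\le C/M$. The choice $M=l^{4/3}$ gives the summable bound $Cl^{-4/3}$. Thus, for every $u$ and every index set $I$,
$$\operatorname{Var}\sum_{i\in I}Y_iu(X_i)\le C|I|\,\|u\|^2 .\tag{18}$$

Write $\hat\beta_a=\beta+\xi_a$, where $\beta$ is the coefficient vector of $\Pi_Wm$. Then
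$$T_n=\|\Pi_Wm\|^2+\beta^T(\xi_1+\xi_2)+\xi_1^T\xi_2 .$$
By (18), $\mathbb E\xi_a\xi_a^T\le(C/n)I$. Since $|\beta|^2\le T$, the linear term is $O_p((T/n)^{1/2})$.

Put $\tilde\xi_a=\xi_a1\{|\xi_a|^2\le k\}$, which differs from $\xi_a$ with probability $O(1/n)$. Apply the covariance inequality to the matrices $\tilde\xi_a\tilde\xi_a^T$ in the Hilbert–Schmidt norm. This gives
$$\mathbb E(\tilde\xi_1^T\tilde\xi_2)^2\le Ck/n^2+Ck^2(n/\ln n)^{-4}\le Ck/n^2 .$$
Hence $\xi_1^T\xi_2=O_p(n^{-r})$, which proves the first assertion.

For the second, (18) shows that two changes to the linear term each cost $o_p(n^{-1/2})$. The first replaces $\Pi_Wm$ by $\Delta$ in the centered summands. The second replaces $|I_1|^{-1}\sum_{I_1\cup I_2}$ by $(2/n)\sum_{i\le n}$. Finally, $\mathbb E[Y\Delta(X)]=T$.

**Part (ii).** For $m\in\frac12\mathcal H_d$, let $P_m$ be the law of independent observations with $Y=\pm1$ and regression function $m$. It belongs to $\mathcal P_n$. Its sample likelihood ratio with respect to $P_0$ is $\prod_i\{1+Y_im(X_i)\}$.

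Suppose first that $r>\rho$, and take $\rho<r'<\min(r,1)$. By (17), Lemma 2 applies with $k\ge n^{2-2r'-o(1)}$ and $\delta^2=4n^{-r}$. By (16) and (B1), a proportion $1-o(1)$ of the sign vectors satisfy both $m_\omega\in\frac12\mathcal H_d$ and $T(m_\omega)\ge2n^{-r}$. Let $\bar P$ be the uniform mixture of the corresponding laws. Then
$$1+\chi^2(\bar P,P_0)\le(1+o(1))\,\mathbb E_{\omega,\omega'}\exp\Big(\frac{n\delta^2}k\sum_j\omega_j\omega_j'\Big)\le(1+o(1))\exp\frac{n^2\delta^4}{2k}\to1,\tag{19}$$
where $\omega$ and $\omega'$ are independent unrestricted sign vectors. The total variation distance between $\bar P$ and $P_0$ therefore tends to zero. Since $T=0$ under $P_0$, the claim follows.

Suppose next that $r>1/2$. By (2), $E(h)=0$. For every $\varepsilon>0$, Lemma 2 and (16) thus give $m_0\in\frac12\mathcal H_d$ with $T(m_0)\ge n^{-\varepsilon}$. Put $m_1=(1-n^{-1/2-\varepsilon})m_0$. The two sample laws have Kullback–Leibler divergence $O(n^{-2\varepsilon})$. Their discrepancies differ by at least $n^{-1/2-2\varepsilon}$, which exceeds $2n^{-r}$ for small $\varepsilon$ and large $n$. □

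### Proof of Theorem 2

The argument for Theorem 1(i), with $W=\mathcal M$, and the summability of $\alpha(l)$ give $S_n^2-S^2=O_p(n^{-1/2})$. Also $1/C_0\le S^2\le C_0^2$ and $T\le1$. The upper bound in (i) follows.

For the binary laws above, $S^2=1-\|\Pi_{\mathcal M}m\|^2\le1$, so $\zeta^2\ge T$. In passing from $m_0$ to $m_1$, the denominator $S^2$ does not decrease, so $\zeta^2$ falls by at least as much as $T$. Both lower bounds therefore carry over.

For (ii) with $r<\rho$, use the estimator belonging to some $r'\in(r,\rho)$. Since $r<1$, its error is $o_p(\max(\pi_n,\zeta^2))$. Reject $H_0$ when $\hat\zeta^2<\pi_n/2$. For $r>\rho$, the mixture $\bar P$ is supported on $H_0$, and (19) gives the claim at $P_0$. □

### Proof of Theorem 3

**Part (i).** Choose $t$ with $t-1/2>\gamma G(t,L)$. By right-continuity, this also holds with some $L'>L$ in place of $L$. Then $\Psi(t,\Lambda)$ exceeds $1/2$ by a fixed amount for $\Lambda\in[L,L']$. For $\Lambda\ge L'$ we have $\Psi(0,\Lambda)\ge2\gamma\sigma\ln(L'/L)\ge1$ once $\sigma$ is large.

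**Part (ii).** We have
$$\Psi(t,L)-\frac12=\frac{t-1/2-\gamma G(t,L)}{1+2t}.$$
For $t\le1/4$ this is at most $-1/6$. For $t\ge1/4$, (2) and (5) bound it by $-(\gamma-\gamma^*)h/6$. Hence $\rho<1/2$.

**Part (iii).** Choose $\theta\in(1/2,1)$ with $R:=\theta/\gamma\le1/\gamma^*$. Then $G(t,L)\ge R(t-1/2)_+$, so $E(R)\le R/2$. Lemma 2 therefore applies with $k\ge n^{\theta-o(1)}$ and $\delta^2=n^{-1/2}\ln n$.

A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ points. Among the sign vectors allowed by Lemma 2, we can thus select at least $e^{k/8}/2$ whose functions $m_\omega$ are at mutual distance at least $\delta$. Each corresponding sample law has Kullback–Leibler divergence at most $n\delta^2=o(k)$ from $P_0$. By Fano's inequality, the worst-case probability that $\|\hat m-m\|\ge\delta/2$ tends to one. Since $n^{1/4}\delta\to\infty$, the proof is complete. □
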